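\documentclass{amsart}
\usepackage{amsmath,amssymb,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbf E}
\newcommand{\PP}{\mathbf P}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title[Pooling tail dependence across samples]{Pooling Tail Dependence Across Samples with Unrelated Margins: Checkerboard Walks and a Minimax Phase Transition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the estimation of a bivariate tail copula shared by $K$ independent samples of size $n$, each with its own unknown continuous margins. The copulas are only assumed to satisfy a second-order bound with a known exponent $\rho>0$, and the tail copula need not be differentiable. Averaging the $K$ empirical estimators, or their fine-grid checkerboard versions, leaves the worst-case error at the one-sample order $n^{-\rho/(1+2\rho)}$. We construct a rank-based estimator whose mean absolute error at any fixed point is $O\{(nK)^{-\rho/(1+2\rho)}+n^{-\rho/(1+\rho)}\}$. It combines feedback walks on a checkerboard with a linear program. For large $n$ and $\log K\le n^{\rho/(3+\rho)}$, we prove a lower bound of the same form for all estimators, with $n\log(eK)$ in place of $n$ in the second term. Thus the known-margins rate is attained for $K\le n^{\rho/(1+\rho)}$, and polynomially many further samples improve it by at most a logarithmic factor. We also give confidence intervals that are asymptotically valid uniformly over the model.
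\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}
Copulas make it possible to compare dependence between populations whose marginal behavior is quite different. By Sklar's theorem \cite{Sk}, a pair $(X,Y)$ with continuous margins $F,G$ has a unique copula $C$ such that
\[
\PP(X\le x,\,Y\le y)=C\big(F(x),G(y)\big).
\]
Joint extremes are described by the lower tail copula $\Lambda(x,y)=\lim_{t\downarrow0}C(tx,ty)/t$ and the tail dependence coefficient $\lambda=\Lambda(1,1)$. One record contains few extremes. It is therefore natural to combine records, from several river basins or trading periods for instance, which have different margins but are believed to share their tail dependence.

The one-sample problem is well understood. Drees and Huang \cite{DH} determined the best attainable rate. It is $n^{-\rho/(1+2\rho)}$ when the limit defining $\Lambda$ is approached at speed $t^\rho$, and the rank-based empirical estimator attains it. Weak convergence and the bootstrap are treated in \cite{SS,BD} under differentiability of $\Lambda$, and high-dimensional versions in \cite{BCEV}. Differentiability fails in factor models \cite{EKS}, and the limit can then be non-Gaussian \cite{BSV}. Smoothed estimators are studied in \cite{KST,KM}.

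Our starting point is the work of Choudhury, Das and Ghosh \cite{CDG}. They show that checkerboard smoothing on a fine grid preserves the limit of the empirical tail copula, and they use this to test whether two samples with unrelated margins have the same tail copula. We take up the question that follows such a test. If $K$ samples do share a tail copula, how accurately can it be estimated?

This is an incidental parameter problem in the sense of Neyman and Scott \cite{NS}, since each new sample brings two unknown functions. Pooling has been studied for univariate tails \cite{CLZ,DPS}. In \cite{CLZ}, for example, averaging is as good as merging the data when the number of samples is small compared with the number $k$ of extremes used in each. For tail dependence, ranking causes a bias of order $k^{-1/2}$ at a kink of $\Lambda$. This is as large as the standard deviation in one sample, and averaging does not reduce it. We know of no published minimax bound for a common tail copula when $K$ grows.

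We assume only the second-order condition (C.1) below. Our contributions are as follows.
\begin{enumerate}[label=(\Alph*)]
\item With the tuning of \cite{CDG}, the average of the $K$ checkerboard estimators has worst-case risk of order at least $n^{-\rho/(1+2\rho)}$, however large $K$ is (Theorem \ref{thm:avg}).
\item The bias $k^{-1/2}$ can be reduced to $k^{-1}$ for every tail copula. We do this by letting the data in each sample steer the point at which the copula is evaluated. For known $\rho$, the resulting risk at any fixed point is
\[
O\big\{(nK)^{-\rho/(1+2\rho)}+n^{-\rho/(1+\rho)}\big\}
\]
(Theorems \ref{thm:walk} and \ref{thm:minimax}(a)).
\item If $n$ is large and $\log K\le n^{\rho/(3+\rho)}$, every estimator, rank-based or not, has worst-case risk of order at least
\[
(nK)^{-\rho/(1+2\rho)}+\{n\log(eK)\}^{-\rho/(1+\rho)}
\]
(Theorem \ref{thm:minimax}(b)). With (B), this determines the minimax exponent for every polynomial growth of $K$. There is a phase transition at $K=n^{\rho/(1+\rho)}$.
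\item Under explicit growth conditions, the new estimator gives confidence intervals for $\lambda$ that are asymptotically valid uniformly over the model (Theorem \ref{thm:ci}).
\end{enumerate}

Several tools are classical. The steering is a stochastic approximation of Kiefer--Wolfowitz type \cite{KW}, and we analyze it with the squared-distance argument of convex optimization \cite{NJLS}. Convex hulls were used for extreme-value dependence functions in \cite{HT}. The lower bound uses Ramsey's theorem to obtain order invariance, as in \cite{MSM}. It also uses analytic continuation to show that a fast phase has an exponentially small effect, an idea familiar from averaging theory \cite{Ne}.

Section \ref{sec:con} describes the model and the estimator. Section \ref{sec:main} contains the risk bounds, and Section \ref{sec:ci} the confidence intervals. The lemmas are proved in Appendix \ref{app:lem} and the theorems in Appendix \ref{app:thm}.

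\section{Checkerboard Walks and Tail Dependence}\label{sec:con}

\subsection{The common tail copula}
We observe $K$ independent samples. Sample $g$ consists of $n$ i.i.d.\ pairs with continuous margins $F_g,G_g$ and copula $C_g$. Fix $\rho>0$ and $B\ge2^{1+\rho}$. Let $\mathcal M_{n,K}$ be the set of all such laws that satisfy the following condition.
\begin{enumerate}
\item[(C.1)] The copulas $C_1,\dots,C_K$ have the same lower tail copula $\Lambda$, and
\[
|C_g(u,v)-\Lambda(u,v)|\le B(u+v)^{1+\rho},\qquad (u,v)\in[0,1]^2,\quad 1\le g\le K.
\]
\end{enumerate}
This is a uniform form of the second-order condition of \cite{BD,CDG} with a power rate. The margins are unrestricted, the copulas may differ, and $\Lambda=0$ is allowed. Upper tails are covered by changing the signs of the data.

Every tail copula is homogeneous of degree one and concave. It is nondecreasing and $1$-Lipschitz in each argument, and $0\le\Lambda(x,y)\le x\wedge y$; see \cite{SS} and \cite[Section 6.1]{dHF}. A supporting plane at $(1,1)$ therefore gives $a_0,b_0\ge0$ with
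\begin{equation}\label{eq:support}
a_0+b_0=\lambda,\qquad \Lambda(x,y)\le a_0x+b_0y\quad(x,y\ge0).
\end{equation}

\subsection{The averaged checkerboard estimator}
Let $T_m$ denote bilinear interpolation on the grid $\{0,1/m,\dots,1\}^2$, and let $\hat C_{n,g}$ be the empirical copula of sample $g$. Averaging the estimators of \cite{CDG} at an integer threshold $k$ gives
\[
\bar\lambda^{(m)}=\frac1K\sum_{g=1}^K\frac nk\,T_m(\hat C_{n,g})\Big(\frac kn,\frac kn\Big).
\]

\subsection{Checkerboard walks}
Let $k\ge32$ be a power of two, and put $H=\lceil\sqrt k\log k\rceil$ and $N=n/4$. From each sample take three disjoint parts whose sizes are independent Poisson$(N)$ variables, independent of the data. If in some sample the sizes add up to more than $n$, or one of the first two is below $4k$, we set the estimator to $0$.

Consider one sample. Let $X'_{(1)}<X'_{(2)}<\cdots$ be the first coordinates in its first part. List its second part as $(X_{[j]},Y_{(j)})$, with $Y_{(1)}<Y_{(2)}<\cdots$. The values $X'_{(i)}$ and $Y_{(j)}$ are the lines of a random checkerboard.

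A \emph{rule} is a pair $\omega=(d,\beta)$, where $d\le\sqrt k$ is a power of two and $\beta\in\{0,\dots,d\}$. There are at most $4\sqrt k$ rules. Given a rule, put $\tau=k/d$ and $r_l=k+2dl$. Starting from the offset $o_0=0$, define for $0\le l<\tau$
\begin{equation}\label{eq:walk}
\begin{aligned}
D_l&=\#\{1\le j\le d:\ X_{[r_l+o_l+j]}\le X'_{(r_l)}\},\\
o_{l+1}&=\max\{-H,\min(H,\,o_l+D_l-\beta)\}.
\end{aligned}
\end{equation}
The walk \emph{visits} the $k$ points
\[
\big(X'_{(r_l)},\,Y_{(r_l+o_l+j)}\big),\qquad 1\le l\le\tau,\quad1\le j\le d .
\]
The ratio $D_l/d$ estimates the slope of $\Lambda$ in $y$, and this slope decreases with $y/x$. The walk is thus pushed toward the rays where the slope is $\beta/d$. A pronounced kink, which causes a large bias at a fixed grid point, also gives a strong restoring force.

\subsection{The pooled estimator}
At each visited point $(s,t)$, count the pairs in the third part of the same sample for which $X\le s$, for which $Y\le t$, and for which both hold. Let $R_\omega,S_\omega,Q_\omega$ be the averages of these three counts over the $k$ visited points and the $K$ samples. In analogy with \eqref{eq:support}, define
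\begin{equation}\label{eq:LP}
\hat\lambda=\min\{a+b:\ a,b\ge0,\ \ Q_\omega\le aR_\omega+bS_\omega\text{ for every rule }\omega\}.
\end{equation}
The point $(1,0)$ is feasible, so $0\le\hat\lambda\le1$. The data enter only through their within-sample ranks.

\section{Main Results}\label{sec:main}
The letter $c$ denotes a finite positive constant that may change from line to line. Unless stated otherwise, it depends only on $\rho$ and $B$.

\subsection{Results on the two pooled estimators}
We first record that averaging gains nothing in the worst case.

\begin{theorem}[Averaging keeps the one-sample rate]\label{thm:avg}
Let $k\to\infty$, $k=o(n)$ and $n/\sqrt k=o(m)$. For every sequence $K=K_n$,
\[
\liminf_{n\to\infty}\ n^{\rho/(1+2\rho)}\sup_{\mathcal M_{n,K}}\E|\bar\lambda^{(m)}-\lambda|>0 .
\]
The same holds when the operator $T_m$ is omitted.
\end{theorem}

In contrast, the error of $\hat\lambda$ has the order expected from all $kK$ extremes.

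\begin{theorem}[Risk of the walk estimator]\label{thm:walk}
If $k\le n^{\rho/(1+\rho)}$ and $(\log k)^4\le K\le k$, then
\[
\sup_{\mathcal M_{n,K}}\E|\hat\lambda-\lambda|\le\frac{c}{\sqrt{kK}} .
\]
\end{theorem}

The proof has two sides. By \eqref{eq:support}, no rule can raise $\hat\lambda$ above $\lambda$ by more than the sampling and second-order errors. Conversely, Lemma \ref{lem:walk} shows that for every slope $b$ some rule excludes the planes with that slope whose value at $(1,1)$ is too small. This rule depends on $\Lambda$, but it need not be identified, because \eqref{eq:LP} uses all rules. The cell size $d$ has to vary because (C.1) controls the values of $C_g-\Lambda$ and not its derivatives.

\subsection{Results on the minimax risk}
Fix $(x,y)\in(0,\infty)^2$ and let
\[
\mathcal R_{n,K}=\inf_{\tilde\Lambda}\ \sup_{\mathcal M_{n,K}}\E|\tilde\Lambda-\Lambda(x,y)|,
\]
where the infimum is over all, possibly randomized, estimators based on the full data.

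\begin{theorem}[Minimax risk for a common tail copula]\label{thm:minimax}
There are constants $c$ and $n_0$, depending only on $\rho,B,x,y$, with the following properties.
\begin{enumerate}[label=(\alph*)]
\item For all $n,K\ge1$,
\[
\mathcal R_{n,K}\le c\big[(nK)^{-\rho/(1+2\rho)}+n^{-\rho/(1+\rho)}\big].
\]
\item For $n\ge n_0$ and $\log K\le n^{\rho/(3+\rho)}$,
\[
\mathcal R_{n,K}\ge c^{-1}\big[(nK)^{-\rho/(1+2\rho)}+\{n\log(eK)\}^{-\rho/(1+\rho)}\big].
\]
This remains true if $C_1=\dots=C_K$ is imposed. The first term is a lower bound even when the margins are known.
\end{enumerate}
\end{theorem}

Part (a) follows from Theorem \ref{thm:walk} after cutting the samples into blocks. For part (b), we add to a smooth tail copula an oscillation $\cos\{\nu\log(x/y)+\phi\}$. Stretching one margin near zero shifts the phase $\phi$ and changes little else. Ranks do not see the stretching, so their law is almost independent of $\phi$. The next statement is immediate from the two bounds.

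\begin{corollary}[Phase transition]
For $n\ge n_0$ and $K\le n^{\rho/(1+\rho)}$, we have $\mathcal R_{n,K}\asymp(nK)^{-\rho/(1+2\rho)}$. If $K=\lfloor n^\gamma\rfloor$ for a fixed $\gamma\ge0$, then
\[
\lim_{n\to\infty}\frac{-\log\mathcal R_{n,K}}{\log n}=\min\Big\{\frac{(1+\gamma)\rho}{1+2\rho},\ \frac{\rho}{1+\rho}\Big\}.
\]
\end{corollary}

\begin{remark}
The copula $\lambda(u\wedge v)+(1-\lambda)uv$ satisfies (C.1) with $\rho=1$, and for $\lambda>0$ its tail copula has a kink at $(1,1)$. For $\rho=1$, the minimax rate is $n^{-1/3}$ with one sample and $n^{-1/2}$ with $\sqrt n$ samples. With $n^{100}$ samples it is still at least of order $(n\log n)^{-1/2}$.
\end{remark}

\begin{remark}
For $K>n^{\rho/(1+\rho)}$, the bounds in Theorem \ref{thm:minimax} differ by a factor of order at most $\{\log(eK)\}^{\rho/(1+\rho)}$. We have not closed this gap. The results are bivariate and pointwise, and the choice of $k$ uses $\rho$. The constants have not been optimized, and we make no claim about performance in small samples.
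\end{remark}

\section{Confidence intervals}\label{sec:ci}
The error of $\hat\lambda$ is asymptotically dominated by the larger of two Gaussian terms whose variances have a universal bound. Hence neither derivatives nor resampling are needed. Let $z_\alpha$ be the upper $\alpha$-quantile of the standard normal law.

\begin{theorem}[Uniform coverage]\label{thm:ci}
Let $k\to\infty$, $k\le n^{\rho/(1+\rho)}$, $(\log k)^4=o(K)$ and $K=o(k)$. For $0<\alpha<1$,
\[
\liminf_{n\to\infty}\ \inf_{\mathcal M_{n,K}}\PP\Big(|\hat\lambda-\lambda|\le\frac{z_{\alpha/4}}{\sqrt{8kK}}\Big)\ge1-\alpha .
\]
\end{theorem}

One may apply this to a slowly vanishing fraction of the $k$ blocks formed in the proof of Theorem \ref{thm:minimax}(a). The length of the interval then exceeds the bound in that theorem by an arbitrarily slowly growing factor.

\appendix

\section{Proofs of Auxiliary Lemmas}\label{app:lem}
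In the first two lemmas we assume $k_0\le k\le n^{\rho/(1+\rho)}$, where $k_0=k_0(\rho)$ is so large that $2\sqrt k\le H\le k/4$ and $N\ge5k$.

Regard each sample as the beginning of an infinite i.i.d.\ sequence, and use the coordinates $x=NF_g(X)$, $y=NG_g(Y)$. The three parts become independent Poisson processes with mean function
\[
M_g(x,y)=N\,C_g\big(1\wedge x/N,\ 1\wedge y/N\big).
\]
Their coordinate projections have unit rate on $[0,N]$. Continue the ordered coordinates $x_{(j)}$ of the first part and $y_{(j)}$ of the second part beyond $N$ as unit-rate Poisson processes. The added points of the second part get first coordinate $\infty$. The walks are then always defined. Since $0\le M_g,\Lambda\le x\wedge y$, condition (C.1) gives
\begin{equation}\label{eq:M}
|M_g(x,y)-\Lambda(x,y)|\le BN^{-\rho}(x+y)^{1+\rho}\le c\{(x+y)/k\}^{1+\rho},\qquad x,y\ge0 .
\end{equation}

Let $\Omega_g$ be the event that, in sample $g$,
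\[
|x_{(j)}-j|\le H/4\quad\text{and}\quad|y_{(j)}-j|\le H/4\qquad\text{for all }j\le4k .
\]
Doob's exponential inequality gives $\PP(\Omega_g^c)\le4e^{-(\log k)^2/c}$. On $\Omega_g$ no added point is used, and a point $(x,y)$ visited at step $l$ satisfies
\begin{equation}\label{eq:loc}
|x-r_l|\le H/4,\qquad|y-r_l|\le2H,\qquad|y-x|\le2H .
\end{equation}
For $b\in[0,1]$, put
\[
f_b(x,y)=(\lambda-b)x+by-\Lambda(x,y).
\]
This function vanishes on the diagonal, and its slopes in $y$ lie in $[b-1,b]$. In particular $|f_b(x,y)|\le|y-x|$.

\begin{lemma}[A good walk for every slope]\label{lem:walk}
For each $b\in[0,1]$ there is a rule $\omega(b)$, the same for all samples, with the following property. If $\bar f_{b,g}$ is the average of $f_b$ over the $k$ points visited in sample $g$, then
\[
\E\big[\one_{\Omega_g}(\bar f_{b,g})_+\big]\le c .
\]
\end{lemma}

\begin{proof}
We drop the index $g$. Put $\Lambda(x,y)=y$ for $y<0$, and define
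\[
\varphi_x(z)=\lambda x+bz-\Lambda(x,x+z),\qquad x>0,\ z\in\mathbb R .
\]
The function $\varphi_x$ is convex, vanishes at $0$, and has slopes in $[b-1,b]$. Moreover $\varphi_x(z)=x\varphi_1(z/x)$, so $\varphi_x(z)$ is nonincreasing in $x$.

Let $\Gamma_j$ be a sum of $j$ independent standard exponential variables. The densities of $\Gamma_1,\dots,\Gamma_d$ add up to $w\mapsto\PP(\Gamma_d>w)$. Hence
\[
\Phi_x(z):=\sum_{j=1}^d\E\varphi_x(z+\Gamma_j)=\E\int_0^{\Gamma_d}\varphi_x(z+w)\,dw .
\]
This is convex in $z$ and nonincreasing in $x$. Its derivative $\Phi_x'(z)=\E\varphi_x(z+\Gamma_d)-\varphi_x(z)$ is $1$-Lipschitz. We take $\beta=\lfloor bd\rfloor$ and choose $d$ in Step 2.

\smallskip
\emph{Step 1: the walk is a perturbed gradient descent.}
Write $x_l=x_{(r_l)}$, $y_l=y_{(r_l+o_l)}$ and $z_l=y_l-x_l$. Let $\mathcal F_l$ be generated by the first $r_l$ ordered coordinates of the first part and the first $r_l+o_l$ points of the second part. At each step the latter index advances by
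\[
j_l=2d+o_{l+1}-o_l\in[d,3d],
\]
and $j_l$ is determined by $\mathcal F_l$ and the next $d$ points. These indices are therefore stopping times. Given $\mathcal F_l$, the points above $y_l$ still form a Poisson process with the original mean measure.

Let $W$ be the distance from $y_l$ to the $d$th point above it. Conditionally on $\mathcal F_l$, it has the law of $\Gamma_d$. The function $\mu(w)=M(x_l,y_l+w)-M(x_l,y_l)$ is $1$-Lipschitz and vanishes at $0$. Optional stopping gives, conditionally on $\mathcal F_l$,
\[
\E D_l=\E\mu(W),\qquad \Var D_l\le2\E\mu(W)+2\Var\mu(W)\le4d .
\]
By Wald's identities, $y_{l+1}-y_l-j_l$ has conditional mean zero and variance at most $3d$. Likewise $x_{l+1}-x_l-2d$ has mean zero and variance $2d$. Consequently
\begin{equation}\label{eq:gd}
z_{l+1}=z_l-\Phi_{x_l}'(z_l)+\epsilon_l+\xi_l+p_l .
\end{equation}
Here $p_l=o_{l+1}-o_l-D_l+\beta$ is the effect of the truncation in \eqref{eq:walk}. The noise satisfies $\E(\xi_l\mid\mathcal F_l)=0$ and $\E(\xi_l^2\mid\mathcal F_l)\le27d$. The remaining term is
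\[
\epsilon_l=\E(D_l\mid\mathcal F_l)-\beta+\Phi'_{x_l}(z_l).
\]

Let $E_l\in\mathcal F_l$ be the event that $|x_i-r_i|\le H/4$ and $|y_i-r_i-o_i|\le H/4$ for all $i\le l$. These events decrease and contain $\Omega_g$. On $E_l$ we have $k/2\le x_l\le4k$ and $y_l\le4k$. If $M$ were equal to $\Lambda$, then $\epsilon_l$ would equal $bd-\beta$. So \eqref{eq:M} gives
\[
|\epsilon_l|\le c_1\quad\text{on }E_l ,
\]
where $c_1=c_1(\rho,B)\ge1$ does not depend on $d$.

\smallskip
\emph{Step 2: the cell size.}
Put $A=64c_1$ and $I=\{z:\varphi_{k/2}(z)\le A/4\}$. This is a closed, possibly unbounded, interval containing $[-1,1]$. Let $d$ be the largest power of two not exceeding $\min(|I|,\sqrt k)$. This choice involves $\Lambda$ but not $C_g$.

Choose $z^*\in[-d,0]$ with $[z^*,z^*+d]\subset I$. For $x\ge k/2$ and $w\ge0$, we have $\varphi_x(z^*+w)\le A/4+(w-d)_+$. Therefore
\[
\Phi_x(z^*)\le Ad/4+d/2\le Ad/2 .
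\]
For $x\ge k/2$, the closed intervals $J_x=\{z:\Phi_x(z)\le Ad\}$ thus contain $z^*$, and they increase with $x$.

If $|I|\ge\sqrt k$, then $d>\sqrt k/2$, and so
\begin{equation}\label{eq:flat}
\tau\le4d .
\end{equation}
Suppose instead that $|I|<\sqrt k$, so that $|I|<2d$. Let $k/2\le x\le4k$ and $z\in J_x$, and put $z'=z+(d+1)/2$. By Jensen's inequality,
\[
8\varphi_{k/2}(z'/8)=\varphi_{4k}(z')\le\varphi_x(z')\le\Phi_x(z)/d\le A .
\]
Hence $z'/8\in I$, and it follows that $|J_x|\le16d$. From $z^*$ to either endpoint of $J_x$, the function $\Phi_x$ rises by at least $Ad/2$. By convexity its slope outside $J_x$ is at least $A/32$ in absolute value. Thus
\begin{equation}\label{eq:steep}
(\Phi_x(z)-Ad)_+\ge2c_1\dist(z,J_x),\qquad z\in\mathbb R .
\end{equation}

\smallskip
\emph{Step 3: one step of the walk.}
We work on $E_l$ and abbreviate $\Phi=\Phi_{x_l}$, $J=J_{x_l}$. Put
\[
\hat z_l=z_l-\Phi'(z_l),\quad \Delta_l=\dist(z_l,J),\quad\hat\Delta_l=\dist(\hat z_l,J),\quad h_l=\tfrac12(\Delta_l^2-\hat\Delta_l^2).
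\]
Let $w$ be the point of $J$ nearest to $z_l$. Since $\Phi'$ is $1$-Lipschitz and $\Phi$ is convex, every real $\eta$ satisfies
\begin{equation}\label{eq:master}
\begin{aligned}
\Phi(\hat z_l+\eta)&\le\Phi(z_l)-\tfrac12\Phi'(z_l)^2+\tfrac12\eta^2\\
&\le\Phi(w)+\tfrac12\{(z_l-w)^2-(\hat z_l-w)^2\}+\tfrac12\eta^2\\
&\le Ad+h_l+\tfrac12\eta^2 .
\end{aligned}
\end{equation}
It follows that $h_l\ge(\Phi(\hat z_l)-Ad)_+$. Indeed, this is clear if $\hat z_l\in J$, and otherwise we take $\eta=0$. In particular $\hat\Delta_l\le\Delta_l$.

Put $\tilde z=\hat z_l+\epsilon_l+\xi_l$, so that $z_{l+1}=\tilde z+p_l$ by \eqref{eq:gd}. On $E_{l+1}$, the point $z_{l+1}$ lies between $z^*$ and $\tilde z$. This is trivial if $p_l=0$. If $p_l<0$, then $o_{l+1}=H$ and $z^*\le H/2\le z_{l+1}<\tilde z$. If $p_l>0$, then $o_{l+1}=-H$ and $\tilde z<z_{l+1}\le-H/2\le z^*$. Convexity, monotonicity in $x$ and \eqref{eq:master} now give, on $E_{l+1}$,
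\begin{equation}\label{eq:next}
\Delta_{l+1}\le\dist(\tilde z,J),\qquad
\Phi_{x_{l+1}}(z_{l+1})\le Ad+h_l+\tfrac12(\epsilon_l+\xi_l)^2 .
\end{equation}
Bound $\dist(\tilde z,J)$ by the distance from $\tilde z$ to the point of $J$ nearest to $\hat z_l$. This yields
\begin{align*}
\E(\one_{E_{l+1}}\Delta_{l+1}^2\mid\mathcal F_l)&\le\one_{E_l}\{(\hat\Delta_l+c_1)^2+27d\}\\
&\le\one_{E_l}\{\Delta_l^2-2h_l+2c_1\hat\Delta_l+cd\}.
\end{align*}
Under \eqref{eq:steep} we have $2c_1\hat\Delta_l\le h_l$. Under \eqref{eq:flat} we have
\[
2c_1\hat\Delta_l\le\Delta_l^2/\tau+c_1^2\tau\le\Delta_l^2/\tau+cd .
\]
In both cases $V_l=\E(\one_{E_l}\Delta_l^2)$ satisfies
\[
V_{l+1}\le(1+1/\tau)V_l-\E(\one_{E_l}h_l)+cd .
\]

\smallskip
\emph{Step 4: summation.}
We have $V_0\le\E(z_0-z^*)^2\le3k$ and $\tau d=k$. The recursion first gives $V_l\le ck$ for $l\le\tau$. Summing it then gives $\sum_{l<\tau}\E(\one_{E_l}h_l)\le ck$. By \eqref{eq:next},
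\[
\sum_{l=1}^\tau\E\big[\one_{E_l}\Phi_{x_l}(z_l)_+\big]\le ck .
\]
The sum of $f_b$ over the $d$ points visited at step $l$ has conditional mean $\Phi_{x_l}(z_l)$ given $\mathcal F_l$. Its conditional standard deviation is at most $\sum_{j\le d}\sqrt j\le d^{3/2}$. The centered sums are martingale differences, so
\[
\E\Big|k\bar f_{b,g}-\sum_{l=1}^\tau\Phi_{x_l}(z_l)\Big|\le(\tau d^3)^{1/2}=d\sqrt k\le k .
\]
The last two displays prove the lemma.
\end{proof}

Let $\mathcal N_g$ be the Poisson process formed by the third part of sample $g$. Put $\psi(s)=(2k)^{-1}\int_k^{3k}\one\{s\le r\}\,dr$ and
\[
Z(a,b)=\frac1K\sum_{g=1}^K\int\{\psi(s\vee t)-a\psi(s)-b\psi(t)\}\,d(\mathcal N_g-M_g)(s,t).
\]
This is affine in $(a,b)$. Each of its three coefficients has mean zero and variance at most $3k/K$.

\begin{lemma}[Error of the linear program]\label{lem:LP}
Outside an event of probability at most $cKe^{-(\log k)^2/c}$,
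\[
(2k-H)\,|\hat\lambda-\lambda|\le\max\{|Z(\hat\lambda,0)|,|Z(0,\hat\lambda)|\}+\mathcal E ,
\]
where $\mathcal E\ge0$ and
\[
\E\mathcal E\le c\Big\{1+\frac{k^{1/4}\log k}{\sqrt K}+\frac{\sqrt k(\log k)^2}{K}\Big\}.
\]
\end{lemma}

\begin{proof}
In a given sample, the three Poisson sizes add up to more than $n=4N$ with probability at most $e^{-N/c}$. It therefore suffices to work in the Poisson model, on $\Omega=\bigcap_g\Omega_g$. Write $\langle\cdot\rangle_\omega$ for the average over the $kK$ points visited under $\omega$.

Condition on the first two parts of all samples. Then $Q_\omega$ has mean $\langle M_g\rangle_\omega$, which is within $c$ of $\langle\Lambda\rangle_\omega$ by \eqref{eq:M}. Its centered part is
\[
\frac1K\sum_g\int\psi_{\omega,g}\,d(\mathcal N_g-M_g),
\]
where $\psi_{\omega,g}(s,t)$ is the fraction of the visited points of sample $g$ with $x\ge s$ and $y\ge t$. By \eqref{eq:loc},
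\[
|\psi_{\omega,g}(s,t)-\psi(s\vee t)|\le(2H/k)\,\one\{s\vee t\le4k\}.
\]
Replacing $\psi_{\omega,g}$ by $\psi(s\vee t)$ thus causes an error with conditional second moment at most $cH^2/(kK)$. The same argument applies to $R_\omega$ and $S_\omega$, whose means are $\langle x\rangle_\omega$ and $\langle y\rangle_\omega$. We add these second moments over the at most $4\sqrt k$ rules. It follows that on $\Omega$, for all rules and all $a,b\in[0,1]$,
\begin{equation}\label{eq:exp}
\big|Q_\omega-aR_\omega-bS_\omega-\langle\Lambda-ax-by\rangle_\omega-Z(a,b)\big|\le\mathcal E_1,
\end{equation}
where $\E\mathcal E_1\le c+ck^{1/4}(\log k)/\sqrt K$. Also $\langle x\rangle_\omega\ge2k-H$.

Suppose that $\hat\lambda>\lambda$, and let $0\le s<\hat\lambda-\lambda$. The point $(a_0+s,b_0)$ violates some constraint in \eqref{eq:LP}. By \eqref{eq:support} and \eqref{eq:exp},
\[
s(2k-H)\le Z(a_0+s,b_0)+\mathcal E_1 .
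\]
Let $s\uparrow\hat\lambda-\lambda$. On the segment $\{a,b\ge0,\ a+b=\hat\lambda\}$, the function $|Z|$ is largest at an endpoint. This proves the claim in this case.

Suppose that $\hat\lambda\le\lambda$, and let $(\hat a,\hat b)$ be optimal in \eqref{eq:LP}. Choose $b$ in $\mathcal B=\{0,1/H,\dots,1\}$ within $1/H$ of $\hat b$. At the visited points, \eqref{eq:loc} gives
\[
\Lambda-\hat ax-\hat by=(\lambda-\hat\lambda)x-f_{\hat b}\ge(\lambda-\hat\lambda)x-f_b-2 .
\]
The constraint for the rule $\omega(b)$ and \eqref{eq:exp} yield
\[
(\lambda-\hat\lambda)(2k-H)\le-Z(\hat a,\hat b)+\mathcal E_1+2+\mathcal E_2,
\]
where
\[
\mathcal E_2=\max_{b\in\mathcal B}\frac1K\sum_gY_{b,g},\qquad Y_{b,g}=\one_{\Omega_g}(\bar f_{b,g})_+ .
\]
For fixed $b$, the $Y_{b,g}$ are independent and lie in $[0,2H]$. Their means are at most $c$ by Lemma \ref{lem:walk}. Since $e^u\le1+2u$ on $[0,1]$,
\[
\E\exp\{K\mathcal E_2/(2H)\}\le(H+1)e^{cK/H}.
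\]
Jensen's inequality gives $\E\mathcal E_2\le c+2H\log(H+1)/K$. We take $\mathcal E=\mathcal E_1+\mathcal E_2+2$.
\end{proof}

The remaining lemmas serve the lower bound.

\begin{lemma}[Reduction to ranks]\label{lem:ramsey}
Let $C,C'$ be absolutely continuous copulas. Let $\delta$ be the total variation distance between the laws of the within-sample ranks of the $K$ samples when their common copula is $C$ and when it is $C'$. For every measurable $\zeta:\mathbb R^{2nK}\to[0,1]$ and every $\eta>0$, there are continuous margins for which $|\E_C\zeta-\E_{C'}\zeta|\le\delta+\eta$.
\end{lemma}

\begin{proof}
Put $D=2nK$ and fix an integer $m$. For $a\in\mathbb N^D$ let $\bar\zeta(a)=\E\zeta(a+U)$, with $U$ uniform on $(0,1)^D$. Color each $D$-element subset of $\mathbb N$ by the list of values $\lfloor m\bar\zeta(a)\rfloor$ over the $D!$ arrangements $a$ of its elements. By Ramsey's theorem there is an infinite set all of whose $D$-element subsets have one color. On vectors with distinct entries from this set, $\bar\zeta$ is within $1/m$ of a $[0,1]$-valued function of the relative order of the entries.

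Take $2K$ consecutive blocks of $m$ elements of this set, one for each margin. Let each margin be uniform on the union of the intervals $(j,j+1)$ with $j$ in its block. Under the checkerboard copula $T_m(C)$, the data have the form $a+U$ with $U$ independent of $a$. The entries of $a$ are distinct except with probability at most $Kn^2/m$. When they are distinct, their relative order is a function of the within-sample ranks.

Cell averages of an integrable function converge to it in $L^1$, so $T_m(C)\to C$ in total variation. Hence, as $m\to\infty$, $\E_C\zeta$ is within $o(1)$ of the expectation under $C$ of a $[0,1]$-valued function of the ranks. The same function serves for $C'$. It remains to take $m$ large.
\end{proof}

We now construct the copulas. Let $\Lambda_*(u,v)=uv/(u+v)$, which has density $\ell(u,v)=2uv/(u+v)^3$. Put $\mu(u)=u-\Lambda_*(u,1)=u^2/(1+u)$, and let $u_0>1/2$ solve $\mu(u_0)=1/4$. Since $\mu(1)=1/2$,
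\[
p_*(u,v)=\ell(u,v)+4\mu'(u)\mu'(v)\one\{(u-u_0)(v-u_0)<0\}
\]
is the density of a copula $C_*$. The difference $C_*-\Lambda_*$ lies in $[0,1/2]$ and vanishes on $[0,1/2]^2$. It is therefore at most $2^\rho(u+v)^{1+\rho}$.

Fix a smooth function $\kappa:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. For $0<t\le1/128$, $\nu\ge1$, $\varepsilon>0$ and an integer $r\ge\max(\rho,2)$, define
\begin{gather*}
\chi(u,v)=\frac{(uv)^2}{(u+v)^3},\qquad e_r(s)=\int_1^2\exp\{-(s/\sigma)^r\}\,d\sigma,\\
\Psi(u,v)=\chi(u,v)\,e_r(u/t)\,\kappa\big(u/(32t)\big)\,\kappa(v/t),\\
C_\phi=C_*+\varepsilon\Psi\cos\{\nu\log(u/v)+\phi\},\qquad
\Lambda_\phi=\Lambda_*+\varepsilon\chi\cos\{\nu\log(u/v)+\phi\}.
\end{gather*}

\begin{lemma}[A hidden phase]\label{lem:phase}
There are constants $c_2\in(0,1]$ and $c_3>0$ such that the following holds whenever $\nu^2\le t^{-\rho}$ and $\varepsilon\le c_2t^\rho$.
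\begin{enumerate}[label=(\alph*)]
\item For each real $\phi$, the function $C_\phi$ is a copula satisfying \textup{(C.1)} with tail copula $\Lambda_\phi$. It has a density $p_\phi$, and
\[
|p_\phi-p_*|\le c\varepsilon\nu^2p_*\one\{u\le64t\}\le p_*/2 .
\]
\item Suppose also that $r\le\nu$, $0<h\le1/r$ and $2^{r-1}\ge\nu h+\log(1/h)$. For any $\phi,\phi'$, the laws of the ranks of $n$ observations from $C_\phi$ and from $C_{\phi'}$ are at total variation distance at most
\[
4\exp(c_3nth^2)/(e^{\nu h}-1).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Write $\vartheta_s=s\,\partial_s$. Integration by parts in $\sigma$ gives
\[
\vartheta_se_r(s)=e_r(s)+\exp(-s^r)-2\exp\{-(s/2)^r\}.
\]
If $|\arg s|\le1/r$, then $\operatorname{Re}(s^r)\ge|s|^r/2$. In this sector, therefore,
\[
|e_r(s)|+|\vartheta_se_r(s)|\le5\exp(-\tfrac12|s/2|^r),\qquad|\vartheta_s^2e_r(s)|\le cr .
\]
The mixed derivative of $C_\phi$ is
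\[
p_\phi=p_*+\frac\varepsilon2\sum_\pm e^{\pm i\phi}(u/v)^{\pm i\nu}A_\pm,\qquad
A_\pm=\frac{(\vartheta_u\pm i\nu)(\vartheta_v\mp i\nu)\Psi}{uv}.
\]
For $|\arg u|\le1$, the function $\chi$ and its $\vartheta$-derivatives of order at most three are bounded by $c\chi(|u|,v)$. Also $\chi/(uv)=\ell/2$. Hence
\begin{equation}\label{eq:A}
\begin{aligned}
|A_\pm(u,v)|&\le c\nu^2\exp\{-\tfrac12|u/(2t)|^r\}\,\ell(|u|,v),\\
|\vartheta_uA_\pm(u,v)|&\le c(\nu^2+\nu r)\,\ell(|u|,v).
\end{aligned}
\end{equation}
These bounds hold for all real $u\in(0,1]$. They also hold for the holomorphic extension in $u$ to $\{0<|u|<32t,\ |\arg u|<1/r\}$, where the cutoff in $u$ is taken to be $1$.

Since $\varepsilon\nu^2\le c_2$, the bound on $p_\phi-p_*$ follows when $c_2$ is small. The perturbation $C_\phi-C_*$ vanishes on the boundary of the square. So $C_\phi$ is a copula with density $p_\phi$. Finally,
\[
\varepsilon|\Psi-\chi|\le\varepsilon\chi\min\{1,((u+v)/t)^r\}\le(u+v)^{1+\rho},
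\]
which gives (C.1) because $2^\rho+1\le B$.

(b) Fix $\phi$. Put $\gamma(u)=\kappa(u/(8t))$, $\theta_z(u)=ue^{z\gamma(u)}$ and
\[
q_z(u,v)=p_{\phi-\nu z}(\theta_z(u),v)\,\theta_z'(u).
\]
For small real $z$, the map $\theta_z$ is an increasing bijection of $[0,1]$. Then $q_z$ is a probability density whose copula is $C_{\phi-\nu z}$. Explicitly,
\[
q_z=\theta_z'(u)\Big[p_*(\theta_z(u),v)+\frac\varepsilon2\sum_\pm e^{\pm i\phi}(u/v)^{\pm i\nu}e^{\pm i\nu z(\gamma(u)-1)}A_\pm(\theta_z(u),v)\Big].
\]
This expression is holomorphic in $|z|<h$. Indeed, $\theta_z(u)=u$ for $u\ge16t$. For $u<16t$, the point $\theta_z(u)$ stays in the complex domain described after \eqref{eq:A}, on which $p_*(\cdot,v)$ extends as a rational function.

We claim that
\begin{equation}\label{eq:q}
|q_z-q_0|\le ch\,q_0\,\one\{u\le64t\},\qquad|z|<h .
\end{equation}
For $u>64t$ nothing depends on $z$. For all $u$, we have $\theta_z'(u)=1+O(h)$ and $p_*(\theta_z(u),v)=p_*(u,v)\{1+O(h)\}$. It remains to treat the oscillating term.

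If $u\le8t$, then $\gamma(u)=1$. By the second bound in \eqref{eq:A} and $r\le\nu$, the term differs from its value at $z=0$ by at most $ch\ell$. If $u>8t$, then $|\theta_z(u)|\ge4t$. By the first bound, the term is at most $c\exp(\nu h-2^{r-1})\ell\le ch\ell$ in modulus, both at $z$ and at $0$. Since $\ell\le p_*\le2q_0$, the claim follows.

By the identity theorem, $\int q_z=1$ for $|z|<h$. The first margin of $q_0$ is uniform. So the Cauchy--Schwarz inequality and \eqref{eq:q} give
\[
\Big(\int|q_z|\Big)^2\le\int\frac{|q_z|^2}{q_0}=1+\int\frac{|q_z-q_0|^2}{q_0}\le1+c_3th^2 .
\]
Let $\mathcal A$ be an event determined by the ranks, and let $P(\phi)$ be its probability under $C_\phi$. For small real $z$,
\[
P(\phi-\nu z)=\int_{\mathcal A}q_z^{\otimes n}.
\]
The right side is holomorphic in $|z|<h$ and bounded by $\exp(c_3nth^2)$. As $\phi$ was arbitrary, the $2\pi$-periodic function $P$ extends holomorphically, with the same bound, to the strip $|\operatorname{Im}\phi|<\nu h$. Shifting the contour shows that its $j$th Fourier coefficient is at most $\exp(c_3nth^2-|j|\nu h)$ in modulus. Summing over $j\ne0$ gives the stated bound on $|P(\phi)-P(\phi')|$.
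\end{proof}

\section{Proofs of the Main Theorems}\label{app:thm}

\subsection{Proof of Theorem \ref{thm:avg}}
Take the same copula in all samples. The risk is then at least the absolute bias in one sample. Let $Q$ be the number of pairs in that sample whose two ranks are at most $k$. The empirical copula varies by at most $2/m+2/n$ over a cell. So the checkerboard estimator differs from $Q/k$ by a deterministic $o(k^{-1/2})$.

Let $U$ be uniform. Put $V=U$ with probability $p(U)$ and $V=1-U$ otherwise, where $p(u)=p(1-u)$. We use $p\equiv1/2$, for which $\Lambda=(u\wedge v)/2$, and $p(u)=\min(u,1-u)^\rho$, for which $\Lambda=0$. Both copulas satisfy (C.1).

First let $p\equiv1/2$. Reveal the pairs with $U\wedge V<1/2$ in increasing order of $U\wedge V$. They are independently of three equally likely types: $U=V$, $U<V$ and $U>V$. Continue this sequence of types indefinitely. Let $n_0,n_1,n_2$ be the type counts at the first time that $n_0+\max(n_1,n_2)=k$. This time lies between $k$ and $2k$. We have $Q=n_0$ whenever both $k$th order statistics are below $1/2$, which fails with probability at most $2e^{-n/c}$.

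By Wald's identity $\E n_0=\E n_1=\E n_2$, so
\[
k=2\E n_0+\tfrac12\E|n_1-n_2| .
\]
The process $|n_1-n_2|$ is a submartingale. Its mean at the stopping time is thus at least its mean at time $k$, which is at least $\sqrt k/c$. Hence the absolute bias is at least $k^{-1/2}/c$ for large $n$.

Now take the second choice of $p$. Given $U_1=V_1=u\le k/(2n)$, both ranks of this pair are at most $k$ with probability tending to one, uniformly in $u$. So $\E Q/k\ge(k/n)^\rho/c$, while $\lambda=0$.

For large $n$, the two absolute biases therefore add up to at least
\[
\{k^{-1/2}+(k/n)^\rho\}/c\ge n^{-\rho/(1+2\rho)}/c .\qed
\]

\subsection{Proof of Theorem \ref{thm:walk}}
Since $|\hat\lambda-\lambda|\le1$ and $K\le k$, we may assume $k\ge k_0$. In Lemma \ref{lem:LP}, the maximum has expectation at most $c\sqrt{k/K}$, because $0\le\hat\lambda\le1$. When $(\log k)^4\le K\le k$, the same bound holds for $\E\mathcal E$. The exceptional event has probability at most $c/k\le c(kK)^{-1/2}$. Dividing by $2k-H\ge k$ completes the proof. \qed

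\subsection{Proof of Theorem \ref{thm:minimax}}
(a) Let first $(x,y)=(1,1)$, and put
\[
k_*=\min\{(nK)^{\rho/(1+2\rho)},\,n^{\rho/(1+\rho)}\}.
\]
We may assume that $k_*$ is large. Let $k$ be the power of two in $(k_*/4,k_*/2]$, and put $n'=\lceil k^{1+1/\rho}\rceil\le n$. Cut the samples into disjoint blocks of size $n'$. The number of blocks is at least
\[
\frac{nK}{2n'}\ge\frac{(2k)^{2+1/\rho}}{4k^{1+1/\rho}}\ge k .
\]
Any $k$ of these blocks have a law in $\mathcal M_{n',k}$. Theorem \ref{thm:walk} gives a risk of at most $c/k\le4c/k_*$, as required.

For a general point, homogeneity and an exchange of the coordinates reduce the problem to $(1,\theta)$ with $0<\theta<1$. Independently for each pair, replace $X$ by $\arctan X$ with probability $\theta$, and otherwise by an independent uniform variable on $(2,3)$. The new copulas equal $\theta C_g(u/\theta,v)$ for $u\le\theta$. They satisfy (C.1) with constant $B\theta^{-\rho}$ and tail copula $\Lambda(u,\theta v)$. Their tail dependence coefficient is $\Lambda(1,\theta)$, so the first case applies.

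(b) Give all samples the copula $C_\phi$, or give all of them $C_{\phi'}$, where $\phi=-\nu\log(x/y)$ and $\phi'=\phi+\pi$. Then
\[
\Lambda_\phi(x,y)-\Lambda_{\phi'}(x,y)=2\varepsilon\chi(x,y).
\]
Given an estimator, let $\zeta$ be the conditional probability, given the data, that it exceeds $\Lambda_*(x,y)$. Suppose that for some margins the two expectations of $\zeta$ differ by at most $3/4$. The two error probabilities of this test then add up to at least $1/4$. Hence the maximal risk is at least $\varepsilon\chi(x,y)/8$.

For the first term take uniform margins, $\nu=1$, $r=\lceil\rho\rceil+2$, $t=(nK)^{-1/(1+2\rho)}$ and $\varepsilon=c't^\rho$, with $c'\le c_2$. By Lemma \ref{lem:phase}(a), the chi-squared divergence between $p_\phi$ and $p_{\phi'}$ is at most $c\varepsilon^2t=c\,c'^2/(nK)$. For small $c'$, the two laws of the full data are at total variation distance at most $1/2$. This gives a lower bound of order $(nK)^{-\rho/(1+2\rho)}$, with known margins.

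For the second term put $L=\log(eK)$ and $c_4=c_3+4$. Take
\[
t=(c_4^2nL)^{-1/(1+\rho)},\qquad\nu=t^{-\rho/2},\qquad\varepsilon=c_2t^\rho,\qquad h=\{L/(nt)\}^{1/2},
\]
and $r=\lceil\rho+\log_2n\rceil+2$. Then $nth^2=L$ and $\nu h=c_4L$. Moreover
\[
h\asymp(L^{2+\rho}n^{-\rho})^{1/(2+2\rho)}.
\]
Since $1\le L\le1+n^{\rho/(3+\rho)}$, the number $h$ lies between two fixed negative powers of $n$. Also $\nu$ grows at least as a positive power of $n$, while $r=O(\log n)$ and $2^{r-1}\ge2n$. All the conditions of Lemma \ref{lem:phase} therefore hold for $n\ge n_0$.

The two laws of the ranks of one sample are thus at distance at most
\[
4e^{c_3L}/(e^{c_4L}-1)\le8e^{-4L}\le1/(2K).
\]
For the $K$ samples together, the distance is at most $1/2$. Lemma \ref{lem:ramsey} with $\eta=1/4$ supplies the required margins. The maximal risk is therefore at least $\varepsilon\chi(x,y)/8$, which is of order $(nL)^{-\rho/(1+\rho)}$. The larger of the two lower bounds is at least half their sum. \qed

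\subsection{Proof of Theorem \ref{thm:ci}}
It suffices to argue along an arbitrary sequence of laws in $\mathcal M_{n,K}$. The growth conditions give $\E\mathcal E=o(\sqrt{k/K})$ in Lemma \ref{lem:LP}. By Theorem \ref{thm:walk}, $\hat\lambda-\lambda\to0$ in probability. Hence
\[
\sqrt{8kK}\,|\hat\lambda-\lambda|\le\sqrt{2K/k}\,\max\{|Z(\lambda,0)|,|Z(0,\lambda)|\}+o_{\PP}(1).
\]
For $k\le r\le3k$, the bound \eqref{eq:M} gives
\begin{align*}
\int\big(\one\{s\vee t\le r\}-\lambda\one\{s\le r\}\big)^2dM_g&=(1-2\lambda)M_g(r,r)+\lambda^2r\\
&=\lambda(1-\lambda)r+O(1).
\end{align*}
Averaging over $r$ and using Jensen's inequality, we get $\Var Z(\lambda,0)\le\{k/2+O(1)\}/K$. So $\sqrt{2K/k}\,Z(\lambda,0)$ has variance at most $1+o(1)$. It is a compensated Poisson integral whose integrand is uniformly $O((kK)^{-1/2})$, so its cumulants of order three and higher tend to zero. Every subsequential limit is therefore centered normal, possibly degenerate, with variance at most one.

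The same holds for $Z(0,\lambda)$. Each of the two normalized variables exceeds $z_{\alpha/4}$ in absolute value with limiting probability at most $\alpha/2$. The union bound completes the proof. \qed

\end{document}
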